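# Optimal Convergence Thresholds for the Convex Combination of Compressed Sensing Algorithms

Claude

*Autonomous unpublished manuscript*

***Abstract*—The convex combination of compressed sensing algorithms (CCCSA) of Bapat and Chakraborty recovers a $K$-sparse signal by mixing the outputs of several algorithms, each of which obeys a one-step error bound with a finite factor $\alpha_i$. Its known convergence condition is $\max_i\alpha_i<\sqrt{1-\delta^2}/3$, where $\delta<1$ is the restricted isometry constant of order $3K$. In this paper, we determine the optimal threshold for every $\delta\in(0,1)$, without changing the algorithm. For arbitrary combining coefficients, its limit as $\delta\to0$ is $\sqrt{2/3}$ in general and $\sqrt{8/9}$ when the participants return $K$-sparse vectors. We then show that with random coefficients, one good participant suffices. Suppose that the coefficient vectors are i.i.d. and can come arbitrarily close to each vertex of the simplex, as in the original implementation. If one participant with $K$-sparse outputs has $\alpha_i<\sqrt{(1-\delta^2)/(1+\varphi\delta^2)}$, where $\varphi$ is the golden ratio, then noiseless recovery is exact after finitely many iterations almost surely, however large the other factors are. This threshold is also optimal. Optimality is meant in the worst case over problem sizes, sensing matrices and ensembles obeying the one-step bound.**

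***Index Terms*—Compressed sensing, Data fusion, Hard thresholding, Restricted isometry property, Sharp constants.**

## I. Introduction

Compressed sensing (CS) seeks a $K$-sparse vector $\mathbf x\in\mathbb R^N$ from measurements $\mathbf y=\mathbf A\mathbf x+\mathbf e$, where $\mathbf A\in\mathbb R^{m\times N}$, $m<N$, and $\mathbf e$ is noise. Popular solvers include iterative hard thresholding (IHT) [1], compressive sampling matching pursuit (CoSaMP) [2] and hard thresholding pursuit (HTP) [3]. Their relative merits depend on the unknown signal, which makes it attractive to run several of them and fuse the results.

The fusion schemes FACS [4] and gFACS [5] solve a least squares problem on the union of the estimated supports. Bapat and Chakraborty [6] introduced CCCSA, which instead thresholds a random convex combination of the estimates. They consider $L$ participating algorithms satisfying

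$$\|Algo_i(\mathbf y,\mathbf A,\mathbf z)-\mathbf x\|\le\alpha_i\|\mathbf z-\mathbf x\|+\beta_i\|\mathbf e\| \tag{1}$$

for $K$-sparse inputs $\mathbf z$. Their main theorem states that each iteration multiplies the error, up to a noise term, by at most

$$\frac{3}{\sqrt{1-\delta^2}}\max_i\alpha_i, \tag{2}$$

where $\delta=\delta_{3K}$ is the restricted isometry constant (RIC) of $\mathbf A$.

Known tools already reduce (2). Shen and Li [7] found the tight deviation bound for hard thresholding, which gives a factor $\sqrt2$ for thresholding at level $2K$. The estimates of Zhao and Luo [8] for CoSaMP give, for pursuit followed by pruning, the factor

$$\Gamma_\infty=\sqrt{\frac{1+\varphi\delta^2}{1-\delta^2}},\qquad \varphi=\frac{1+\sqrt5}{2}.$$

Together these yield $\sqrt2\,\Gamma_\infty\max_i\alpha_i$. We know of no better published bound. This one still treats the stages separately, and it is still governed by the worst participant. It therefore cannot account for the observation in [6] that CCCSA tolerates poor participants.

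**Main Contributions :** Assuming (1) and $\delta<1$, we prove the following. The constants $\Gamma_1,\Gamma_2$ are explicit functions of $\delta$, given in (5).

1) For any combining coefficients $c_i$, the factor (2) can be replaced by $\Gamma_1\sum_ic_i\alpha_i$. If the participants return $K$-sparse vectors, as all those used in [6] do, it can be replaced by $\Gamma_2(\sum_ic_i\alpha_i^2)^{1/2}$. At $\delta=0$ we have $\Gamma_1\approx1.225$ and $\Gamma_2\approx1.061$, and $\Gamma_2=\Gamma_\infty$ for $\delta\ge0.36$ (Theorem 4.1).

2) For the random coefficients of [6], and for a general class of i.i.d. coefficients, it suffices that one participant with $K$-sparse outputs has $\Gamma_\infty\alpha_i<1$. Noiseless recovery is then exact almost surely, and the expected number of iterations is at most polynomial in the ratio of $\|\mathbf x\|$ to its smallest nonzero magnitude. With noise, we bound the expected time to reach the noise level (Theorem 4.2).

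3) For every $\delta\in(0,1)$, none of the thresholds $1/\Gamma_1$, $1/\Gamma_2$, $1/\Gamma_\infty$ can be raised within the class of participants defined by (1) (Theorem 4.3).

## II. Notations

Throughout, $\|\cdot\|$ is the Euclidean norm and $t_+=\max(t,0)$. For an index set $T$, the vector $\mathbf z_T$ agrees with $\mathbf z$ on $T$ and vanishes on the complement $\overline T$, and $\mathbf 1_T$ is the indicator vector of $T$. The operator $H_k$ keeps $k$ entries of largest magnitude and zeroes the rest. Ties are resolved in favor of smaller indices, although only the examples in Theorem 4.3 use this rule.

One iteration of the $i$-th participant is a deterministic map $Algo_i$. It is always assumed to satisfy (1) with finite constants $\alpha_i,\beta_i\ge0$, whose maxima are $\alpha_{\max},\beta_{\max}$. A participant is called *sparse* if all its outputs are $K$-sparse.

## III. The CCCSA Algorithm

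Table 1 recalls the algorithm of [6]. There, $\mathbf x^0$ and all $\mathbf s_i^0$ are typically set to zero, which gives the sequence below with $\mathbf x^0=\mathbf 0$, delayed by one step. The coefficients in [6] are obtained by normalizing $L$ independent uniform random variables on $(0,1]$.

**Table 1: The CCCSA algorithm [6]**

**Input:** $\mathbf A$, $\mathbf y$ and a $K$-sparse $\mathbf x^0$. For $n=0,1,\ldots$

- Compute $\mathbf s_i^n=Algo_i(\mathbf y,\mathbf A,\mathbf x^n)$, $i=1,\ldots,L$.
- Choose $c_i^n\ge0$ with $\sum_ic_i^n=1$.
- Set $U^n=supp\big(H_{2K}[\sum_ic_i^n\mathbf s_i^n]\big)$.
- Solve
$$\tilde{\mathbf x}^{n+1}=\arg\min_{supp(\mathbf z)\subseteq U^n}\|\mathbf y-\mathbf A\mathbf z\|. \tag{3}$$
- Set $\mathbf x^{n+1}=H_K[\tilde{\mathbf x}^{n+1}]$.

## IV. Convergence Analysis

We begin with the definitions and lemmas, then prove the two convergence theorems, and finally show that they are optimal.

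**Definition 4.1.** *[9] The RIC $\delta_k$ of $\mathbf A$ is the least number such that $\big|\|\mathbf A\mathbf z\|^2-\|\mathbf z\|^2\big|\le\delta_k\|\mathbf z\|^2$ for all $k$-sparse $\mathbf z$.*

We assume $\delta=\delta_{3K}<1$ and put $\theta=\delta/\sqrt{1-\delta^2}$.

**Definition 4.2.** *For $p\in[0,1]$, let*

$$\kappa(p)=\frac p{1+2p},\quad \lambda(p)=\frac{3-p+\sqrt{(1-p)(5-p)}}2,\quad a(p)=1+\theta^2\lambda(p). \tag{4}$$

*For $\nu\in\{1,2,\infty\}$, with the convention $\kappa^\infty=0$, let*

$$\Gamma_\nu^2=\max_{0\le p\le1}\frac{a(p)}{1-\kappa(p)^\nu}. \tag{5}$$

The function $\lambda$ is the thresholding constant of [7] in a different parametrization. It decreases from $\varphi^2$ to $1$, and $\lambda''(p)=-2[(1-p)(5-p)]^{-3/2}$. With $\sigma=1-1/\lambda$, we have for $p<1$

$$1-p=(\lambda-1)\sigma=\frac{\sigma^2}{1-\sigma},\qquad \lambda'(p)=-\frac1{\sigma(2-\sigma)}. \tag{6}$$

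Thus $\Gamma_\infty^2=a(0)$, in agreement with Section I. Since $\kappa\le1/3$,

$$\Gamma_\infty\le\Gamma_2\le\sqrt{9/8}\,\Gamma_\infty,\qquad \Gamma_2\le\Gamma_1\le\sqrt{3/2}\,\Gamma_\infty<\frac2{\sqrt{1-\delta^2}}. \tag{7}$$

If $\delta\ge0.36$, then $\theta^2\ge0.1488$, so $a(0)\le1+2.62\theta^2\le9.36\theta^2$. As $\lambda$ is concave and $\lambda'(0)<-1.17$, we obtain

$$a(p)\le a(0)-1.17\theta^2p\le(1-p/8)\,a(0)\qquad(\delta\ge0.36). \tag{8}$$

Since $\kappa(p)^2\le p/8$, it follows that $\Gamma_2=\Gamma_\infty$ in this range.

The lemmas concern a single iteration, so we drop the index $n$ and write $\mathbf x^+$ for the new iterate. Fix a set $S\supseteq supp(\mathbf x)$ with $|S|=K$, and put

$$\mathbf v=\sum_ic_i\mathbf s_i,\quad T=S\setminus U,\quad \mathbf w=(\tilde{\mathbf x}-\mathbf x)_U,\quad \mathcal E=\sum_ic_i\|\mathbf s_i-\mathbf x\|^2,\quad \eta=\frac{\|\mathbf e\|}{\sqrt{1-\delta_{2K}}}.$$

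The first lemma is standard (compare [3] and [8, Lemma 3.2]). The second follows the counting argument of [7], but keeps track of $|T|$.

**Lemma 4.1.** *The pursuit step satisfies*

$$\|\mathbf w\|\le\theta\|\mathbf x_T\|+\eta. \tag{9}$$

*Proof.* For fixed $U$, the solution of (3) is linear in $\mathbf y$, and the contribution of $\mathbf e$ has norm at most $\eta$. So we may take $\mathbf e=\mathbf 0$. The normal equations and $|S\cup U|\le3K$ give

$$\|\mathbf w\|^2=\langle\mathbf w,(\mathbf I-\mathbf A^T\mathbf A)(\tilde{\mathbf x}-\mathbf x)\rangle\le\delta\|\mathbf w\|\sqrt{\|\mathbf w\|^2+\|\mathbf x_T\|^2},$$

which rearranges to $\|\mathbf w\|\le\theta\|\mathbf x_T\|$. ■

**Lemma 4.2.** *With $p=|T|/K$,*

$$\|\mathbf x_T\|^2\le\frac{\|\mathbf v-\mathbf x\|^2}{1-\kappa(p)}\le\frac32\|\mathbf v-\mathbf x\|^2, \tag{10}$$

$$\|\mathbf x^+-\mathbf x\|\le\sqrt{a(p)}\,\|\mathbf x_T\|+\varphi\eta. \tag{11}$$

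*Proof.* If $|U|<2K$, then $\mathbf v_T=\mathbf 0$ and (10) is clear. Otherwise $|U\setminus S|=K+|T|$, and so

$$\|\mathbf x_T\|\le\|(\mathbf x-\mathbf v)_T\|+\sqrt{p/(1+p)}\,\|\mathbf v_{U\setminus S}\|.$$

The Cauchy–Schwarz inequality gives (10), since $1+p/(1+p)=1/(1-\kappa(p))$.

By (9) and the triangle inequality in $\mathbb R^2$, (11) follows from the claim

$$\|\mathbf x^+-\mathbf x\|^2\le\|\mathbf x_T\|^2+\lambda(p)\|\mathbf w\|^2.$$

The claim is clear if $\mathbf x^+=\tilde{\mathbf x}$. Otherwise $V=supp(\mathbf x^+)$ has $K$ elements. Put

$$\mu=\min_{l\in V}|\tilde x_l|>0,\qquad D=(S\cap U)\setminus V,\qquad R=S\cap V.$$

Then $|V\setminus S|=|T|+|D|$ and $\|\mathbf x^+-\mathbf x\|^2=\|\mathbf x_T\|^2+\|\mathbf x_D\|^2+\|\mathbf w_V\|^2$. Moreover, $|w_l|$ is at least $\mu$ on $V\setminus S$, at least $(|x_l|-\mu)_+$ on $D$, and at least $(\mu-|x_l|)_+$ on $R$. Hence, for every $\lambda\ge1$,

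$$\begin{aligned}\|\mathbf x^+-\mathbf x\|^2-\lambda\|\mathbf w\|^2\le{}&\sum_{l\in T}\big[x_l^2-(\lambda-1)\mu^2\big]+\sum_{l\in D}\big[f(|x_l|)-(\lambda-1)\mu^2\big]\\&-(\lambda-1)\sum_{l\in R}(\mu-|x_l|)_+^2,\end{aligned} \tag{12}$$

where $f(\xi)=\xi^2-\lambda(\xi-\mu)_+^2$. For $\lambda>1$ and $\sigma=1-1/\lambda$,

$$f(\xi)=\mu^2/\sigma-(\lambda-1)(\xi-\mu/\sigma)^2\qquad(\xi\ge\mu), \tag{13}$$

so $f(\xi)\le\mu^2/\sigma$ for all $\xi\ge0$.

Take $\lambda=\lambda(p)$. If $p=1$, then $D$ is empty and the claim follows. If $p<1$, then by (6) the right side of (12) is at most

$$\|\mathbf x_T\|^2+\frac{\mu^2}\sigma\big(p|D|-(1-p)|T|\big).$$

The last term is nonpositive because $|D|\le(1-p)K$. ■

The next lemma exploits the sparsity of the outputs by charging a price for each nonzero entry. This is the variational idea behind the $k$-support norm [10], [11].

**Lemma 4.3.** *Let every $\mathbf s_i$ be $K$-sparse, let $|U|=2K$, and normalize so that $\min_{l\in U}|v_l|=1$. For $\ell>0$, define*

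$$\chi(\xi)=\xi^2-2(\xi-\ell)_++4\ell-\ell^2,\qquad \psi(\xi)=\begin{cases}2\ell+(\xi-1)^2-(\ell-1)^2,&\xi\le\ell,\\2\ell,&\xi\ge\ell.\end{cases}$$

*Then*

$$\mathcal E\ge\sum_{l\in T}\chi(|x_l|)+\sum_{l\in S\cap U}\psi(|x_l|). \tag{14}$$

*In particular, $\|\mathbf x_T\|^2\le\frac98\mathcal E$.*

*Proof.* Let $s_{il}$ be the $l$-th entry of $\mathbf s_i$, and put

$$\mathcal E_l=\sum_ic_i(s_{il}-x_l)^2+\ell^2\sum_{i:\,s_{il}\ne0}c_i.$$

Sparsity gives $\sum_l\mathcal E_l\le\mathcal E+K\ell^2$. Clearly $\mathcal E_l\ge\min(x_l^2,\ell^2)$. Using $s^2+\ell^2\ge2\ell|s|$, we also have

$$\mathcal E_l\ge x_l^2+2(\ell-|x_l|)|v_l|.$$

Since $|v_l|\ge1$ on $U$ and $|v_l|\le1$ on $T$, these two bounds give

- $\mathcal E_l\ge2\ell$ on $U\setminus S$,
- $\mathcal E_l\ge\psi(|x_l|)+\ell^2-2\ell$ on $S\cap U$,
- $\mathcal E_l\ge\chi(|x_l|)+\ell^2-4\ell$ on $T$.

Summing and using $|U\setminus S|=K+|T|$ proves (14). For $\ell=3$ we have $\psi\ge0$ and $\chi(\xi)\ge\frac89\xi^2$, which gives the last assertion. ■

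The main step is to compare (12) with (14) term by term. This is possible if $\lambda$ and $\ell$ are chosen according to the pruning level $\mu$.

**Lemma 4.4.** *Let $G=\Gamma_2^2$. For every $\mu>0$ there are $\lambda\in(1,\varphi^2)$ and $\ell>0$ such that, for all $\xi\ge0$,*

$$(1+\theta^2\lambda)\xi^2-(\lambda-1)\mu^2\le G\chi(\xi), \tag{15}$$

$$f(\xi)-(\lambda-1)\mu^2\le G\psi(\xi), \tag{16}$$

$$-(\lambda-1)(\mu-\xi)_+^2\le G\psi(\xi). \tag{17}$$

*Proof.* By (5), $G\ge9/8$ and $G\ge a(0)$. In this proof $p\in(0,1)$ is a free parameter. Put

$$\lambda=\lambda(p),\qquad \ell=\min\{2+1/p,\ 9/2\},\qquad B=2G\ell/p.$$

The product $\sigma B$ is continuous in $p$. It tends to $\infty$ as $p\to0$ and to $0$ as $p\to1$, so we can choose $p$ with $\sigma B=\mu^2$. By (6),

$$(\lambda-1)\mu^2=(1-p)B=B-2G\ell.$$

We will also use the elementary inequality

$$(\lambda-1)s^2+Gt^2\ge\zeta(s+t)^2,\qquad \zeta=\frac{(\lambda-1)G}{\lambda-1+G}\ge\sigma. \tag{18}$$

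*Proof of (15).* The assertion is

$$a(p)\xi^2\le G\big[\xi^2-2(\xi-\ell)_++\ell(2+2/p-\ell)\big].$$

This is clear for $\xi\le\ell$. For $\xi\ge\ell$, the bracket equals $\xi^2-2\xi+M\ge(1-1/M)\xi^2$, where $M=\ell(4+2/p-\ell)>0$. It remains to show $a(p)\le G(1-1/M)$.

If $p\ge2/5$, then $1/M=\kappa(p)^2$ and this follows from (5). If $p<2/5$, we need

$$\Phi(p):=G\Big(1-\frac{4p}{9(4-p)}\Big)-a(p)\ge0.$$

For $\delta\ge0.36$ this follows from (8), because $4p/(9(4-p))\le p/8$. For $\delta<0.36$ we have $\theta^2<0.15$, and on $[0,2/5]$

$$\Phi''\le-\frac G{18}+0.44\theta^2\le-\frac{1+2.6\theta^2}{18}+0.44\theta^2<0.$$

Both $\Phi(0)$ and $\Phi(2/5)$ are nonnegative by (5). Concavity finishes the proof of (15).

*Proof of (16).* For $\xi\ge\ell$ the assertion is $f(\xi)\le B=\mu^2/\sigma$, which was noted after (13). For $\xi\le\ell$ it is

$$f(\xi)-G(\xi-1)^2+G(\ell-1)^2\le B. \tag{19}$$

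If $p\le1/2$, we use $f(\xi)\le G\xi^2$ to bound the left side by $G\ell^2$. This is at most $B$, since $\ell\le2/p$.

Now let $p>1/2$ and put $u=1/p-1\in(0,1)$. Then $\ell=3+u$ and $B=2G\ell(\ell-2)$.

Suppose first that $\mu\le\xi\le\ell$. By (13) and (18),

$$B-f(\xi)+G(\xi-1)^2\ge\sigma(\mu/\sigma-1)^2=(\sqrt B-\sqrt\sigma)^2.$$

It therefore suffices to show

$$\sqrt{2(3+u)(1+u)}-(2+u)\ge\sqrt{\sigma/G}.$$

The left side is concave in $u$, exceeds $4/9$ at $u=0$, and equals $1$ at $u=1$. So it is at least $(4+5u)/9$. By (6), $u=\sigma^2/(1-\sigma-\sigma^2)$, and hence

$$5u-(9\sigma-2)=\frac{(3\sigma-1)^2(\sigma+2)}{1-\sigma-\sigma^2}\ge0.$$

Thus $(4+5u)/9\ge\sigma+2/9\ge\sqrt{8\sigma/9}\ge\sqrt{\sigma/G}$, as required.

Suppose next that $\xi\le\min(\mu,\ell)$, so that $f(\xi)=\xi^2$. The function $\xi^2-G(\xi-1)^2$ increases up to $\xi_0=G/(G-1)$, where it takes its maximum $G(\xi_0-1)$. If $\xi_0\le\ell$, the left side of (19) is at most $G\ell(\ell-1)\le B$. If $\xi_0>\ell$, the left side is largest at $\xi=\min(\mu,\ell)$, where (16) has already been proved.

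*Proof of (17).* Put $q=\ell-2$, so that $q\le\min\{1/p,\,5/2\}$. The case $\xi\ge\ell$ is trivial. For $\xi\le\ell$ we have $\psi(\xi)=(\xi-1)^2-(q^2-3)$, so we may assume $q>\sqrt3$. By (18),

$$(\lambda-1)(\mu-\xi)_+^2+G(\xi-1)^2\ge\zeta(\mu-1)_+^2.$$

Since $\mu^2/G\ge2\sigma q(q+2)$ and $G^{-1/2}<0.95$, it suffices to show

$$\zeta\big(\sqrt{2\sigma q(q+2)}-0.95\big)_+^2\ge q^2-3. \tag{20}$$

From $(\lambda-1)^2/\lambda=1-p\ge1-1/q$ and $G\ge9/8$, we get the following bounds:

- for $\sqrt3<q\le2.2$: $\ \lambda\ge1.89$, $\ \sigma\ge0.47$, $\ \zeta\ge0.49$;
- for $2.2\le q\le2.5$: $\ \lambda\ge2.06$, $\ \sigma\ge0.514$, $\ \zeta\ge0.545$.

On each interval, replace $\sigma$ and $\zeta$ in (20) by these constants. The derivative of the left side in $q$ is then at most $4\zeta\sigma(q+1)\le1.2(q+1)<2q$. So only the right endpoints need checking. At $q=2.2$ the left side is at least $0.49\cdot1.99^2>1.84$. At $q=2.5$ it is at least $0.545\cdot2.45^2>3.25$. This proves (20). ■

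We can now bound one iteration of CCCSA.

**Theorem 4.1.** *Let $\delta_{3K}<1$ and let all participants satisfy (1). Take $\nu=1$, or take $\nu=2$ if all participants are sparse. Then, for any combining coefficients and all $n\ge0$,*

$$\|\mathbf x^{n+1}-\mathbf x\|\le\tau(\mathbf c^n)\|\mathbf x^n-\mathbf x\|+\gamma(\mathbf c^n)\|\mathbf e\|, \tag{21}$$

*where*

$$\tau(\mathbf c)=\Gamma_\nu\Big(\sum_ic_i\alpha_i^\nu\Big)^{1/\nu},\qquad \gamma(\mathbf c)=\Gamma_\nu\Big(\sum_ic_i\beta_i^\nu\Big)^{1/\nu}+\sqrt{\frac3{1-\delta_{2K}}}.$$

*Proof.* By (1) and Minkowski's inequality, it suffices to prove

$$\|\mathbf x^+-\mathbf x\|\le\Gamma_\nu\Big(\sum_ic_i\|\mathbf s_i-\mathbf x\|^\nu\Big)^{1/\nu}+\sqrt3\,\eta. \tag{22}$$

For $\nu=1$, this follows from (10), (11), the triangle inequality and $\varphi<\sqrt3$.

Let $\nu=2$. If $|U|<2K$, then $\|\mathbf x_T\|^2\le\|\mathbf v-\mathbf x\|^2\le\mathcal E$, and (11) gives (22). So assume $|U|=2K$. By homogeneity we may normalize as in Lemma 4.3.

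If $\mathbf x^+=\tilde{\mathbf x}$, then (9) and Lemma 4.3 give

$$\|\mathbf x^+-\mathbf x\|\le\sqrt{1+\theta^2}\,\|\mathbf x_T\|+\eta\le\sqrt{\tfrac98a(1)\mathcal E}+\eta.$$

This suffices, because $\frac98a(1)\le\Gamma_2^2$.

Otherwise, let $\mu$ be the pruning level in (12), and take $\lambda,\ell$ from Lemma 4.4. Add $\lambda\theta^2\|\mathbf x_T\|^2$ to both sides of (12). Apply (15) on $T$, (16) on $D$ and (17) on $R$. By (14),

$$\|\mathbf x^+-\mathbf x\|^2\le\Gamma_2^2\mathcal E+\lambda\big(\|\mathbf w\|^2-\theta^2\|\mathbf x_T\|^2\big).$$

By (9), the last term is at most $2\lambda\theta\|\mathbf x_T\|\eta+\lambda\eta^2$. Finally, $\lambda\le\varphi^2<3$ and $\varphi\theta\le\Gamma_2$, so

$$\lambda\theta\|\mathbf x_T\|\le\varphi\sqrt{9/8}\;\Gamma_2\sqrt{\mathcal E}\le\sqrt3\,\Gamma_2\sqrt{\mathcal E}.$$

Therefore $\|\mathbf x^+-\mathbf x\|^2\le(\Gamma_2\sqrt{\mathcal E}+\sqrt3\,\eta)^2$, which is (22). ■

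**Corollary 4.1.** *In the setting of Theorem 4.1, let $\tau=\Gamma_\nu\alpha_{\max}$ and $\gamma=\Gamma_\nu\beta_{\max}+\sqrt{3/(1-\delta_{2K})}$. If $\tau<1$, then for any coefficients*

$$\|\mathbf x^n-\mathbf x\|\le\tau^n\|\mathbf x^0-\mathbf x\|+\gamma\frac{1-\tau^n}{1-\tau}\|\mathbf e\|.$$

*If the $\mathbf c^n$ are i.i.d. with mean $\bar{\mathbf c}$, the same statement holds for $\mathbb E\|\mathbf x^n-\mathbf x\|$ with $\tau=\tau(\bar{\mathbf c})$ and $\gamma=\gamma(\bar{\mathbf c})$.*

*Proof.* Iterate (21). For the second assertion, use the independence of $\mathbf c^n$ and $\mathbf x^n$, together with the concavity of $\tau(\cdot)$ and $\gamma(\cdot)$. ■

By (7), this improves the rate of [6, Theorem 4.1] for every $\delta$, and the noise coefficient is no larger. The next theorem replaces the worst participant by the best one, which we label $1$.

**Theorem 4.2.** *Let $\delta_{3K}<1$ and let all participants satisfy (1). Let the $\mathbf c^n$ be i.i.d. with $\Pr(c_1^n\ge1-\epsilon)>0$ for every $\epsilon>0$. Put $\Gamma=\Gamma_\infty$ if participant $1$ is sparse, and $\Gamma=\Gamma_1$ otherwise. Suppose that*

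$$\Gamma\alpha_1<1.$$

*Then there are constants $C,\omega$, depending only on $\delta$, the $\alpha_i,\beta_i$ and the law of $\mathbf c^0$, such that the following hold.*

*(a) For every $r>0$, the first $n\ge1$ with $\|\mathbf x^n-\mathbf x\|\le r+C\|\mathbf e\|$ has expectation at most $C(1+\|\mathbf x\|/r)^\omega$.*

*(b) Let $\mathbf e=\mathbf 0$ and $\mathbf x\ne\mathbf 0$, and let $x_{\min}$ be the smallest nonzero magnitude in $\mathbf x$. Almost surely $\mathbf x^n=\mathbf x$ for all $n\ge n_*$, where $\mathbb E\,n_*\le C(1+2\|\mathbf x\|/x_{\min})^\omega$.*

*Proof.* The pursuit step limits the damage that a bad iteration can do. Indeed, (11) and $\|\mathbf x_T\|\le\|\mathbf x\|$ show that, whatever the past,

$$\|\mathbf x^n-\mathbf x\|\le\Gamma_\infty\|\mathbf x\|+\varphi\eta\qquad(n\ge1). \tag{23}$$

Fix $\tau\in(\Gamma\alpha_1,1)$ and $\epsilon>0$ with $\Gamma(\alpha_1+\sqrt6\,\epsilon\alpha_{\max})\le\tau$. Put

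$$\gamma=\Gamma(\beta_1+\sqrt6\,\epsilon\beta_{\max})+\sqrt{3/(1-\delta)}.$$

Call iteration $n$ *good* if $c_1^n\ge1-\epsilon$, and let $P>0$ be the probability of this event. We claim that every good iteration satisfies

$$\|\mathbf x^{n+1}-\mathbf x\|\le\tau\|\mathbf x^n-\mathbf x\|+\gamma\|\mathbf e\|. \tag{24}$$

If participant $1$ is not sparse, this follows from Theorem 4.1 with $\nu=1$. Suppose it is sparse. The proof of (10) applies to any $K$-sparse vector, in particular to $\mathbf s_1$ in place of $\mathbf x$. Hence

$$\|\mathbf x_T\|\le\|\mathbf x-\mathbf s_1\|+\|(\mathbf s_1)_{\overline U}\|\le\|\mathbf x-\mathbf s_1\|+\sqrt{3/2}\,\|\mathbf v-\mathbf s_1\|.$$

In a good iteration, $\|\mathbf v-\mathbf s_1\|\le2\epsilon\max_i\|\mathbf s_i-\mathbf x\|$. Now (1) and (11) give (24).

Let $J$ be the least positive integer with $\tau^J\Gamma_\infty\|\mathbf x\|\le r$. Divide the iterations $n\ge1$ into consecutive blocks of length $J$. By (23), (24) and $\varphi\eta\le\gamma\|\mathbf e\|$, a block consisting of good iterations ends with error at most

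$$r+\frac{\gamma}{1-\tau}\|\mathbf e\|.$$

Blocks have this property independently, each with probability $P^J$. The first such block is therefore completed at expected time at most $1+JP^{-J}\le1+(2/P)^J$. Since

$$J\le1+\frac{\log(1+\Gamma_\infty\|\mathbf x\|/r)}{\log(1/\tau)},$$

part (a) follows with $\omega=\log(2/P)/\log(1/\tau)$ and a suitable $C$.

For (b), take $r=x_{\min}/2$. If $\|\mathbf x^n-\mathbf x\|\le r$, then $supp(\mathbf x)\subseteq supp(\mathbf x^n)\subseteq U^{n-1}$. So the least squares step returned $\mathbf x$, and $\mathbf x^n=\mathbf x$. By (21), all later iterates equal $\mathbf x$. ■

**Corollary 4.2.** *Draw the coefficients as in [6]. Let one participant be HTP with unit stepsize, and let the others satisfy (1) with any finite constants. If $\mathbf e=\mathbf 0$ and $\delta_{3K}\le0.4715$, then CCCSA recovers $\mathbf x$ in finitely many iterations almost surely.*

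*Proof.* Normalized uniform variables satisfy the hypothesis of Theorem 4.2. HTP is sparse and satisfies (1) with $\alpha=\sqrt{2\delta_{3K}^2/(1-\delta_{2K}^2)}\le\sqrt2\,\theta$ and a finite $\beta$ [3]. The inequality $\sqrt2\,\theta\,\Gamma_\infty<1$ is equivalent to $\sqrt5\,\delta^4+4\delta^2<1$, which holds for $\delta\le0.4715$. ■

**Remark 4.1.** *Theorem 4.2 does not assert a linear rate. Its constants can be large when the other participants are poor or numerous, and we do not claim that its iteration count is optimal. With noise, later iterates may leave the ball reached in (a). It is enough to keep the iterate $\mathbf z$ of smallest residual seen so far, because $\|\mathbf y-\mathbf A\mathbf z\|\le\|\mathbf y-\mathbf A\mathbf x^n\|$ implies*

$$\|\mathbf z-\mathbf x\|\le\frac{\sqrt{1+\delta}\,\|\mathbf x^n-\mathbf x\|+2\|\mathbf e\|}{\sqrt{1-\delta}}.$$

It remains to show that the three thresholds are exact.

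**Theorem 4.3.** *Fix $\delta\in(0,1)$, $\nu\in\{1,2,\infty\}$ and $\alpha>1/\Gamma_\nu$. There exist $K$, a matrix $\mathbf A$ with $m<N$ and $\delta_{3K}=\delta$, a $K$-sparse $\mathbf x$, and participants satisfying (1) for all $K$-sparse signals and all noise vectors, such that CCCSA with $\mathbf e=\mathbf 0$ and $\mathbf x^0=\mathbf 0$ stays at a vector $\mathbf z\ne\mathbf x$ for all $n\ge1$. This can be arranged as follows.*

*(a) For $\nu=1$: $L$ is any prescribed number, all $\alpha_i=\alpha$, and the coefficients are arbitrary.*

*(b) For $\nu=2$: $L$ is suitably chosen, all participants are sparse, all $\alpha_i=\alpha$, and $c_i^n=1/L$.*

*(c) For $\nu=\infty$: all participants are sparse and the coefficients are any positive ones. One may take all $\alpha_i=\alpha$ with a suitable $L$. Alternatively, for any prescribed $L\ge2$, one may take $\alpha_1=\alpha$ and $\alpha_i=1$ for $i\ge2$.*

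*Proof.* *Choice of $p$.* We first find a rational $p\in(0,1)$ such that, with $\kappa,\sigma$ evaluated at $p$,

$$\alpha^2a(p)>1-\kappa^\nu,\qquad h_0^2:=\frac{\theta^2p}{\sigma^2(2-\sigma)}>\kappa^{2\nu}. \tag{25}$$

Let $p^*$ attain the maximum in (5). The first inequality holds near $p^*$. Also $p^*<1$, because $\lambda'(p)\to-\infty$ as $p\to1$.

If $p^*=0$, the second inequality holds for small $p>0$, since $h_0^2$ is of order $p$ while $\kappa^{2\nu}\le p^2$. If $0<p^*<1$, then $\nu$ is finite, and the derivative of $\Gamma_\nu^2(1-\kappa^\nu)-a$ vanishes at $p^*$. By (6) and $\kappa'=\kappa^2/p^2$, at that point

$$h_0^2=\frac{\nu\,\Gamma_\nu^2\,\kappa^{\nu+1}}{p\,\sigma}>\kappa^{2\nu}.$$

In both cases a suitable rational $p$ exists.

*The signal.* Write $\kappa=b/L_0$ with positive integers $b,L_0$. Let $K$ be large, with both $K$ and $j=pK$ multiples of $L_0$. Divide the first $2K+j$ indices, in this order, into sets $W$, $D$, $\{o\}$, $T$ of sizes $K+j$, $K-j-1$, $1$, $j$. Let $F$ consist of the first $K-1$ indices of $W$. Define

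$$\mathbf x=\mathbf 1_T+h\mathbf 1_D+\Lambda\mathbf 1_{\{o\}},\quad \mathbf w=\sigma h\mathbf 1_F-(1-\sigma)h\mathbf 1_D,\quad \mathbf z=\sigma h\mathbf 1_F+\Lambda\mathbf 1_{\{o\}},$$

where $h>0$ is determined by $\|\mathbf w\|^2=\theta^2j$. By (6), as $K\to\infty$,

$$h\to h_0,\qquad \frac{\|\mathbf z-\mathbf x\|^2}{j}\to1+\frac{h_0^2(\sigma^2+1-p)}p=a(p).$$

By (25), we can fix $K$ so that

$$h>\kappa^\nu,\qquad j(1-\kappa^\nu)<\alpha^2\|\mathbf z-\mathbf x\|^2. \tag{26}$$

The norm $\|\mathbf z-\mathbf x\|$ does not depend on $\Lambda$. Take $\Lambda>\max\{h,\|\mathbf z-\mathbf x\|\}$, so that $\|\mathbf x\|\ge\|\mathbf z-\mathbf x\|$.

*The matrix.* The vectors $\mathbf g_1=\mathbf 1_T/\sqrt j$ and $\mathbf g_2=\mathbf w/\|\mathbf w\|$ are orthonormal. Choose a square matrix $\mathbf A_0$ of order $2K+j$ such that $\mathbf A_0^T\mathbf A_0$ acts on their span as

$$\begin{pmatrix}1+\delta^2&\delta\sqrt{1-\delta^2}\\ \delta\sqrt{1-\delta^2}&1-\delta^2\end{pmatrix}$$

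and as the identity on its orthogonal complement. This block has eigenvalues $1\pm\delta$.

Take an integer $N_1\ge3K/\delta$ and an $(N_1-1)\times N_1$ matrix $\mathbf A_1$ with $\mathbf A_1^T\mathbf A_1=\mathbf I-\mathbf 1\mathbf 1^T/N_1$. Its RIC of order $3K$ is $3K/N_1\le\delta$. Since $2K+j\le3K$, the block diagonal matrix $\mathbf A=\mathrm{diag}(\mathbf A_0,\mathbf A_1)$ has $\delta_{3K}=\delta$ and $m<N$.

Put $\tilde{\mathbf x}=\sigma h\mathbf 1_{F\cup D}+\Lambda\mathbf 1_{\{o\}}$. Then $\tilde{\mathbf x}-\mathbf x=\sqrt j\,(\theta\mathbf g_2-\mathbf g_1)$, so $\mathbf A^T\mathbf A(\tilde{\mathbf x}-\mathbf x)$ is a multiple of $\mathbf g_1$ and vanishes outside $T$. Hence $\tilde{\mathbf x}$ solves (3) whenever

$$F\cup D\cup\{o\}\subseteq U\subseteq W\cup D\cup\{o\}. \tag{27}$$

In that case the next iterate is $H_K[\tilde{\mathbf x}]=\mathbf z$.

*The outputs.* Let $\mathbf s=\mathbf x-\mathbf 1_T$, which is $(K-j)$-sparse.

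(a) Take $\mathbf s_i=\mathbf s+\kappa\mathbf 1_{T\cup W}$ for all $i$. Since $\kappa(K+2j)=j$, we have $\|\mathbf s_i-\mathbf x\|^2=j(1-\kappa)$. Since $h>\kappa$, we have $U=W\cup D\cup\{o\}$.

(b) We write a flat vector as an average of sparse ones, in the spirit of [12]. Take $L=L_0$, and split each of $T$ and $W$ into $L$ equal blocks. Let $I_i$ be the union of the blocks numbered $i,\ldots,i+b-1$ modulo $L$ from both sets. Then $|I_i|=j$ and $|I_i\cap T|=\kappa j$. The vector $\mathbf s_i=\mathbf s+\kappa\mathbf 1_{I_i}$ is $K$-sparse, and $\|\mathbf s_i-\mathbf x\|^2=j(1-\kappa^2)$. The average of the $\mathbf s_i$ is $\mathbf s+\kappa^2\mathbf 1_{T\cup W}$, so again $U=W\cup D\cup\{o\}$.

(c) Take one participant for each $i\in F$, with $\mathbf s_i=\mathbf s+\epsilon\mathbf 1_{\{i\}}$ and $\epsilon>0$ so small that $j+\epsilon^2\le\alpha^2\|\mathbf z-\mathbf x\|^2$. Alternatively, take $\mathbf s_1=\mathbf s$ and $\mathbf s_i=\mathbf z$ for $i\ge2$. In both versions the outputs are $K$-sparse, and $U=F\cup D\cup\{o\}$ for all positive coefficients.

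In every case (27) holds, and by (26)

$$\|\mathbf s_i-\mathbf x\|\le\alpha_i\|\mathbf z-\mathbf x\|\le\alpha_i\|\mathbf x\|.$$

*The participants.* Let $Algo_i$ return $\mathbf s_i$ when the data are $\mathbf A\mathbf x$ and the input is $\mathbf 0$ or $\mathbf z$. In all other cases, let it return a $K$-sparse vector of least residual. Then $\mathbf x^n=\mathbf z$ for all $n\ge1$.

To verify (1), let the data be $\mathbf A\mathbf x'+\mathbf e'$ with $\mathbf x'$ being $K$-sparse. A vector of least residual lies within $2\|\mathbf e'\|/\sqrt{1-\delta}$ of $\mathbf x'$. If the data equal $\mathbf A\mathbf x$, then $\|\mathbf x-\mathbf x'\|\le\|\mathbf e'\|/\sqrt{1-\delta}$, and for $\mathbf z'\in\{\mathbf 0,\mathbf z\}$

$$\|\mathbf s_i-\mathbf x'\|\le\alpha_i\|\mathbf z'-\mathbf x'\|+(1+\alpha_i)\|\mathbf x-\mathbf x'\|.$$

Thus (1) holds with $\beta_i=(2+\alpha_i)/\sqrt{1-\delta}$. ■

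**Remark 4.2.** *If Theorem 4.1 or Theorem 4.2 held with a smaller constant $\Gamma'$ in place of $\Gamma_\nu$, then any $\alpha\in(1/\Gamma_\nu,1/\Gamma')$ would contradict Theorem 4.3. The constants are therefore optimal among those depending only on $\delta$. The participants in Theorem 4.3 are artificial, so a particular ensemble may admit a better guarantee, but proving it would require more than (1).*

## V. Numerical Comparison

The algorithm is unchanged, so we refer to [6] for simulations. Table 2 evaluates the thresholds, rounded to three decimals. In the first four rows, every participant must have $\alpha_i$ below the entry. In the last row, one sparse participant suffices.

**Table 2: Convergence thresholds for $\alpha_i$**

| Result | Threshold | $\delta\to0$ | $\delta=0.2$ | $\delta=0.5$ | $\delta=0.8$ |
|---|---|---|---|---|---|
| [6] | $\sqrt{1-\delta^2}/3$ | 0.333 | 0.327 | 0.289 | 0.200 |
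| [6] with the tools of [7], [8] | $1/(\sqrt2\,\Gamma_\infty)$ | 0.707 | 0.671 | 0.517 | 0.297 |
| Theorem 4.1, arbitrary outputs | $1/\Gamma_1$ | 0.816 | 0.799 | 0.670 | 0.402 |
| Theorem 4.1, sparse outputs | $1/\Gamma_2$ | 0.943 | 0.921 | 0.731 | 0.421 |
| Theorem 4.2, random coefficients | $1/\Gamma_\infty$ | 1.000 | 0.950 | 0.731 | 0.421 |

For an ensemble containing HTP, inserting $\alpha=\sqrt2\,\theta$ in (2) requires $\delta_{3K}<0.224$, together with a condition on every other participant. Corollary 4.2 allows $\delta_{3K}\le0.4715$ and asks only that the other constants be finite. HTP run alone is guaranteed under $\delta_{3K}<1/\sqrt3$ [3]. The content of the corollary is that, in its range, the other participants cannot prevent recovery.

## VI. Conclusion

For every $\delta_{3K}\in(0,1)$, we have found the optimal worst-case convergence thresholds of CCCSA under the one-step inequality (1). With arbitrary coefficients, the condition is $\max_i\alpha_i<1/\Gamma_1$, or $\max_i\alpha_i<1/\Gamma_2$ for sparse participants. With the random coefficients of [6] and sparse participants, almost sure noiseless recovery needs only $\min_i\alpha_i<1/\Gamma_\infty$. The optimal number of iterations in this last regime remains open.

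## References

[1] T. Blumensath and M. E. Davies, "Iterative hard thresholding for compressed sensing," *Applied and Computational Harmonic Analysis*, vol. 27, no. 3, pp. 265–274, 2009.

[2] D. Needell and J. A. Tropp, "CoSaMP: Iterative signal recovery from incomplete and inaccurate samples," *Applied and Computational Harmonic Analysis*, vol. 26, no. 3, pp. 301–321, 2009.

[3] S. Foucart, "Hard thresholding pursuit: An algorithm for compressive sensing," *SIAM J. Numer. Anal.*, vol. 49, no. 6, pp. 2543–2563, 2011.

[4] S. K. Ambat, S. Chatterjee, and K. V. S. Hari, "Fusion of algorithms for compressed sensing," *IEEE Transactions on Signal Processing*, vol. 61, no. 14, pp. 3699–3704, 2013.

[5] A. Zaki, S. Chatterjee, and L. K. Rasmussen, "Generalized fusion algorithm for compressive sampling reconstruction and RIP-based analysis," *Signal Processing*, vol. 139, pp. 36–48, 2017.

[6] K. A. Bapat and M. Chakraborty, "Convex combination of compressed sensing algorithms."

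[7] J. Shen and P. Li, "A tight bound of hard thresholding," *arXiv:1605.01656*, 2016.

[8] Y.-B. Zhao and Z.-Q. Luo, "Improved RIP-based bounds for guaranteed performance of two compressed sensing algorithms," *arXiv:2007.01451*, 2020.

[9] S. Foucart and H. Rauhut, *A Mathematical Introduction to Compressive Sensing*. Springer, 2013.

[10] A. Argyriou, R. Foygel, and N. Srebro, "Sparse prediction with the $k$-support norm," *arXiv:1204.5043*, 2012.

[11] A. M. McDonald, M. Pontil, and D. Stamos, "New perspectives on $k$-support and cluster norms," *arXiv:1403.1481*, 2014.

[12] G. Xu and Z. Xu, "On the $\ell_1$-norm invariant convex $k$-sparse decomposition of signals," *arXiv:1305.6021*, 2013.
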